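# Minimax Rates of Source-Data-Free Transfer Learning for Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source-data-free transfer learning, each source replaces its records by a summary that is sent once. We determine the cost of this replacement in the single-index model, when every domain has its own unknown Lipschitz link and its own unknown covariate distribution. Suppose that $K$ sources share the target's index, that each holds $n$ records in dimension $d$, and that each summary is as long as $m$ records. Up to logarithmic factors, the minimax error is
$$\sqrt{\frac d{Kn}}+\min\Big\{\frac dn,\ \Big(\frac d{Km\lambda}\Big)^{2/5}\Big\},\qquad \lambda=\min\{n,\ m\sqrt{n/d}\}.$$
We assume that $d$ and $n/d$ exceed a power of $\log(Kn)$. The formula then holds for $m=1$ and $m=n$, and for all $m$ if $n\ge d^2$. With summaries as long as an index, averaging is optimal up to $K=n/d$, after which multiplying the number of sources by $n$ gains nothing. At $K=n/d$, the length needed to match the raw data jumps from $d$ to $d\sqrt n$ numbers. At $K=dn^3$ it reaches the length of the whole sample, and beyond that point even the raw data lose the parametric rate.

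*Keywords:* transfer learning, communication, Stein's score, incidental parameters, minimax lower bound

## 1 Introduction

Transfer learning borrows strength from related source domains when the target has few observations. Its theory for linear and generalized linear models was developed for known links and, mostly, accessible source data (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023).

For the single-index model (SIM), Tian (2026) drops both requirements. Each source estimates the score of its covariates, obtains an index from Stein's lemma, and sends only that index. In simulations, the average of these indices improves as sources are added. The error bounds, however, contain the score estimation error and do not decrease with $K$.

For distributed estimation, Zhang et al. (2013) and Rosenblatt and Nadler (2016) show that local bias limits the number of machines over which one can usefully average. Chen et al. (2022) meet such a limit in a binary response index model and remove it with several rounds of communication. These limits concern particular estimators.

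Lower bounds for all protocols are known in other settings. Braverman et al. (2016) treat Gaussian means and sparse linear regression. Salehkaleybar et al. (2021) find the one-shot rate for worst-case convex losses in fixed dimension. Dagan and Feldman (2020) prove exponential lower bounds for large-margin classification when each party holds one record and sends much less than a record. These results do not cover sample-rich sources in an index model.

For stratified data, nuisance parameters that multiply with the strata have been studied since Neyman and Scott (1948). Slower-than-parametric rates from within-stratum comparisons are familiar in panel models (Abrevaya, 2000; Honoré and Kyriazidou, 2000).

Two questions about the source-data-free SIM therefore remain. First, how much can a growing number of sources with different links and designs reveal about the index? Second, how much of this survives in a summary of a given length?

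In this work, we answer both with matching upper and lower bounds (Theorem 2). The main step is the lower bound. We construct instances in which a small change of the index is visible only through fine oscillations that no single source can locate. We then show that an arbitrary summary reveals about as much of these oscillations as the same length of raw records. The optimal summaries require no score estimate.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and set
$$N=Kn,\qquad \Lambda=\log N,\qquad \rho=\sqrt{d/n},\qquad \lambda=\min\{n,m/\rho\}.$$
Constants $c,C>0$ may change between lines and depend only on the constants $L$ and $A$ below. We write $a\lesssim b$ if $a\le\Lambda^Cb$, and $a\asymp b$ if also $b\lesssim a$. We fix a smooth even probability density $\kappa$ supported on $[-1,1]$ and put $\kappa_b=b^{-1}\kappa(\cdot/b)$. For a batch $\mathcal D$, $U_{\mathcal D}[\psi]$ is the average of $\psi(z,z')$ over ordered pairs of distinct records.

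## 2 Preliminaries

### 2.1 The Model

The target $i=0$ holds $n_0$ records, and each source $i=1,\dots,K$ holds $n$. All records are independent. A record $z=(x,y)$ from domain $i$ satisfies
$$y=f_i(\alpha_i^\top x)+\epsilon_i,\qquad x\sim p_i,\qquad \|\alpha_i\|=1,\qquad \|\alpha_i-\alpha_0\|\le h, \tag{1}$$
where $x\in\mathbb R^d$ and $\epsilon_i$ is independent of $x$. The links, densities and noise laws are unknown and may differ between domains. As in Tian (2026), the sign of $\alpha_i$ is fixed by $\mu_i=\mathbb Ef_i'(\alpha_i^\top x)>0$.

### 2.2 Stein's Score and Stein's Lemma

The score of domain $i$ is $S_i=-\nabla\log p_i$. Under Assumption 1 below, integration by parts gives
$$\mathbb E\{g(x)S_i(x)\}=\mathbb E\nabla g(x) \tag{2}$$
for every locally Lipschitz $g$ whose gradient has polynomial growth. In particular, $\mathbb E(yS_i)=\mu_i\alpha_i$.

If the scores were known, each source could send its sample mean of $yS_i(x)$. The normalized average would have error $O(h+\sqrt{d/(Kn)})$ for every $K$. All further terms in our rate are thus due to not knowing the scores.

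### 2.3 Summaries

**Definition 1.** A *protocol of length $m$* lets each source send one string of $B=\lfloor md\Lambda^A\rfloor$ bits, where $A$ is a sufficiently large constant. The string is any randomized function of that source's data, and shared randomness is allowed. The target estimates $\alpha_0$ from these strings and its own data.

Thus $m=1$ is the length of an index, and $m=n$ is the length of the raw data.

## 3 Methodology

Section 3.1 introduces a pairwise estimating function. Sections 3.2 and 3.3 build the two estimators of $\alpha_0$ from it. Throughout, responses are clipped at a large constant and rescaled so that $|y|\le1$. Each step uses a new batch, of size at least $n/\Lambda^C$ unless stated otherwise. Transmitted numbers are rounded to $O(\Lambda)$ bits.

### 3.1 The Estimating Function

Each source first fits $\widehat F(x)=\widehat f(\beta_*^\top x)$ by least squares over a finite class. The direction ranges over a $1/n$-net of the sphere. The link ranges over an $n^{-1/3}$-net, in the uniform norm on $[-\Lambda^2,\Lambda^2]$, of the 1-Lipschitz functions bounded by 1. The orientation of $\beta_*$ is chosen to make the sample mean of $\widehat f'(\beta_*^\top x)$ positive.

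For a small constant $\ell_0$, let $w(x)=(\widehat f'*\kappa_{\ell_0}*\kappa_{\ell_0})(\beta_*^\top x)$ and
$$\psi_{\beta,b}(z,z')=\{w(x)+w(x')\}\Big\{y-\frac{\widehat F(x)+\widehat F(x')}2\Big\}(x-x')\,\kappa_b\{\beta^\top(x-x')\}.$$
Its mean is a weighted, smoothed gradient of a rank criterion of the kind in Cavanagh and Sherman (1998). The weight accommodates non-monotone links.

Given estimates $\widehat G(\beta)$ of $\mathbb E\psi_{\beta,b}$ and a ball $\mathcal B$, we start at the center of $\mathcal B$ and take $T=\lceil C\Lambda\rceil$ steps
$$\beta\leftarrow\Pi_{\mathcal B}\big[\beta+\gamma\{\widehat G(\beta)+(1-\|\beta\|^2)\beta\}\big]. \tag{3}$$
Here $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$ and $\gamma$ is a small constant.

### 3.2 The Simple Average Estimator

**Algorithm 1.**

1. Source $i$ runs (3) with $\widehat G(\beta)=U_{\mathcal D}[\psi_{\beta,\rho}]$, on a ball of small constant radius about $\beta_*$. It sends the result $\widehat\alpha_i$.
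2. The target returns $\widehat\alpha^{\rm sae}=K^{-1}\sum_{i=1}^K\widehat\alpha_i$.

### 3.3 The Slab-Corrected Estimator

A source knows its index only to accuracy $\rho$, so it cannot tell which of its records are tied at a finer resolution. It can, however, send records from a thin slab and let the target find the ties. These correct a coarse estimate, as in multilevel Monte Carlo (Giles, 2008). Put $\ell=m/\lambda\in[\rho,1]$ and $b=\{d/(Km\lambda)\}^{1/5}$.

**Algorithm 2.**

1. Source $i$ repeats the iteration of Algorithm 1 on $\lceil C\Lambda\rceil$ disjoint subsamples. It keeps the output $\beta_i$ with the least median distance to the others. It sends $\beta_i$ and $g_i=U_{\mathcal D}[\psi_{\beta_i,\rho}]$.
2. It draws $o_i$ uniformly from $[0,1]$ and sets $\mathcal S_i=o_i+[0,\ell]+\mathbb Z$. From a batch $\mathcal D'$ of $\lceil\lambda/4\rceil$ records, it sends those with $\operatorname{dist}(\beta_i^\top x,\mathcal S_i)\le\Lambda^{C+2}\rho$, as far as the budget allows. It attaches $w(x)$, $\widehat F(x)$ and $1\{\beta_i^\top x\in\mathcal S_i\}$ to each.
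3. The target splits the sources into $T$ nearly equal groups and runs (3) on the ball of radius $\Lambda^C\rho$ about $\beta_1$. Each step uses the average over a new group of
$$\widehat G_i(\beta)=g_i+U_{\mathcal D'}[\Psi],\qquad \Psi=\ell^{-1}1\{\beta_i^\top x\in\mathcal S_i\}(\psi_{\beta,b}-\psi_{\beta_i,\rho}).$$
Pairs containing an unsent record count as zero. The result is $\widehat\alpha^{\rm slab}$.

## 4 Theoretical Analysis

We state the assumptions in Section 4.1 and analyze the estimators in Section 4.2. Section 4.3 gives the lower bound, and Section 4.4 the minimax rate. The proofs are in the supplement.

### 4.1 Assumptions

**Assumption 1.** For a sufficiently large constant $L$, each $f_i$ is $L$-Lipschitz with $\mu_i\ge1/L$. Each $p_i$ is positive and continuously differentiable. In each domain, $y$, $u^\top x$ and $u^\top S_i(x)$ have sub-Gaussian norm at most $L$ for every unit vector $u$.

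**Assumption 2.** We have $n_0\le n$, $h\le1$, $\Lambda\ge2$ and $\min\{d,n/d\}\ge\Lambda^{C_*}$, for a sufficiently large $C_*=C_*(L,A)$. The length $m\in[1,n]$ satisfies $m\le n/d$ or $m\ge d$.

Assumption 1 is a directional version of the conditions in Tian (2026). The restriction on $m$ is vacuous when $n\ge d^2$.

Let $\mathcal R(m)$ be the infimum, over protocols of length $m$, of the supremum of $\mathbb E\|\widehat\alpha-\alpha_0\|$ over models (1) satisfying Assumption 1. Both assumptions are in force from now on.

### 4.2 Properties of the Estimators

**Lemma 1.** *Fix a source, with index $\alpha$ and regression function $F$ for the clipped response. With probability at least $1-N^{-10}$, the preliminary fit satisfies*
$$\mathbb E(\widehat F-F)^2+\|\beta_*-\alpha\|^2\lesssim\rho^2+n^{-2/3},$$
*and there is a symmetric matrix $cI\preceq H\preceq CI$ such that, for $\|\beta-\alpha\|\le1/2$ and $0<b\le1$,*
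$$\big\|\mathbb E\psi_{\beta,b}+(1-\|\beta\|^2)\beta+H(\beta-\alpha)\big\|\le C(b^2+\|\beta-\alpha\|^2).$$

**Proposition 1.** $\mathbb E\|\widehat\alpha^{\rm sae}-\alpha_0\|\lesssim h+\sqrt{d/(Kn)}+d/n$.

**Proposition 2.** *Let $b=\{d/(Km\lambda)\}^{1/5}$. If $h\le\rho$, $b\le\rho$ and $K\ge T$, then*
$$\mathbb E\|\widehat\alpha^{\rm slab}-\alpha_0\|\lesssim h+\sqrt{d/(Kn)}+b^2.$$

**Remark 1.** The transmitted records contain about $Km\lambda b$ within-source pairs tied at resolution $b$. The exponent $2/5$ balances their variance $d/(Km\lambda b)$ against the squared bias $b^4$.

### 4.3 A Lower Bound for All Summaries

**Theorem 1.** *Even when $h=0$, all links are increasing and all noises are Gaussian,*
$$\mathcal R(m)\gtrsim\sqrt{\frac d{Kn}}+\min\Big\{\frac dn,\Big(\frac d{Km\lambda}\Big)^{2/5}\Big\}.$$
*For $m=n$, the bound also holds for estimators that see all the raw data exactly.*

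**Remark 2.** Appending independent Gaussian coordinates shows that Theorem 1 holds for $s$-sparse indices, with $s$ in place of $d$ throughout. If the ambient dimension is polynomial in $n$, a rounded index with $O(s)$ nonzero entries has length $m=1$. The bound therefore applies to sparse index transfer as in Tian (2026), whichever score estimator is trained on the $n$ local records and however the target combines the indices.

### 4.4 The Minimax Rate

**Theorem 2.**
$$\mathcal R(m)\asymp\min\Big\{h,\sqrt{\frac d{n_0}}\Big\}+\sqrt{\frac d{Kn}}+\min\Big\{\frac dn,\Big(\frac d{Km\lambda}\Big)^{2/5}\Big\}.$$

**Corollary 1.** *Let $h=0$. With raw data, the minimax rate is $\sqrt{d/(Kn)}+\{d/(Kn^2)\}^{2/5}$, and the second term dominates for $K\ge dn^3$. With summaries as long as an index,*
$$\mathcal R(1)\asymp\begin{cases}\sqrt{d/(Kn)},&K\le n/d,\\ d/n,&n/d\le K\le n^2/d,\\ \{d^3/(K^2n)\}^{1/5},&K\ge n^2/d.\end{cases}$$

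**Corollary 2.** *Let $h=0$, and let $d,K,m$ be fixed powers of $n\to\infty$ with $1<d\le\sqrt n$. Then $\mathcal R(m)\asymp\mathcal R(n)$ if and only if $m\ge m^*$, where*
$$m^*=\begin{cases}1,&K\le n/d,\\ \sqrt n\,(Kd/n)^{1/8},&n/d<K\le nd^3,\\ (Kn/d)^{1/4},&nd^3\le K\le dn^3,\\ n,&K\ge dn^3.\end{cases}$$

## 5 Discussions

### 5.1 On Sharing Indices

For $K\le n/d$, sharing a suitable index loses only logarithmic factors relative to sharing the data. This justifies the source-data-free design in that range. The error $d/n$ at which averaging then stalls cannot be removed by better debiasing, since no message of the same length improves on it before $K=n^2/d$. Beyond that point, the optimal rate is attained by a summary that contains raw records.

### 5.2 Limitations

The bounds do not match in their logarithmic factors. They leave open the lengths $n/d<m<d$, which exist only when $n<d^2$. For sparse indices, the upper bounds with $s$ in place of $d$ require a known support. The choice among the estimators uses $h$, and the preliminary least-squares fit is not claimed to run in polynomial time.

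## Supplement I. Proofs of the Upper Bounds

### I.1 Tools

Fix a domain and drop its subscript. Write $t=\alpha^\top x$ and $\Delta=x-x'$.

Clipping at level $C$ replaces $f$ by the $L$-Lipschitz function $t\mapsto\mathbb E\operatorname{clip}\{f(t)+\epsilon\}$. It changes $\mu$ by at most $L\,\mathbb P(|y|\ge C)\le1/(2L)$. After rescaling, we may assume that $|y|\le1$, that $F(x)=\mathbb E(y\mid x)=f(t)$ with $f$ 1-Lipschitz, and that $\mu\ge c$.

For $1/2\le\|\beta\|\le2$, let $q_g$ be the density of the signed measure $\mathbb E[g(x);\beta^\top x\in\cdot\,]$. Put $e=\beta/\|\beta\|^2$. Applying (2) to $g$ times a test function of $\beta^\top x$ gives
$$q_g'=q_{\partial_eg-g\,e^\top S}. \tag{4}$$
Also $\|q_g\|_1\le\mathbb E|g|$ and $\|q_g\|_\infty\le\|q_g'\|_1$. Hence the density $q_1$ of $\beta^\top x$ has supremum and total variation at most $C$, and $\|q_g\|_2^2\le C\,\mathbb Eg^2$.

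If $X$ is a product of boundedly many variables with bounded sub-Gaussian norms, splitting at $|X|=\Lambda^C$ gives
$$\mathbb E(|X|Y)\lesssim\mathbb EY+N^{-5}\qquad\text{whenever }0\le Y\le N^5. \tag{5}$$

### I.2 Proof of Lemma 1

*The preliminary fit.* The class has log-cardinality $\lesssim d+n^{1/3}$ and contains a function within $Cn^{-1/3}$ of $F$ in $L^2$. The excess squared loss of each candidate is bounded, with variance at most $C$ times its mean. Bernstein's inequality and a union bound give $\varepsilon^2:=\mathbb E(\widehat F-F)^2\lesssim\rho^2+n^{-2/3}$.

By (2), $\|\mathbb E\{\widehat f'(\beta_*^\top x)\}\beta_*-\mu\alpha\|\le C\varepsilon$. Hoeffding's inequality then shows that the orientation is chosen correctly. Thus $\|\beta_*-\alpha\|\le C\varepsilon$ and $\mathbb E|\widehat f(t)-f(t)|\le C\varepsilon$.

*Smoothness.* Define
$$\Gamma_\sigma(\beta,r)=\mathbb E\big[w(x)\{F(x)-F(x')\}\,\Delta\,\kappa_\sigma(\beta^\top\Delta-r)\big].$$
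Exchanging the two records shows that $\mathbb E\psi_{\beta,b}=\Gamma_b(\beta,0)$.

For a unit $u$, a directional derivative of $u^\top\Gamma_\sigma$ of order $j\le2$ is a sum of boundedly many terms
$$\iint q_{g_1}(t)\,q_{g_2}(t')\,\kappa_\sigma^{(j)}(t-t'-r)\,dt\,dt'.$$
Each of $g_1,g_2$ is a bounded Lipschitz function times at most three linear forms of norm at most 1. Move at most one derivative onto each factor. By (4) and Cauchy–Schwarz, the term is bounded by $C$, uniformly in $\sigma$.

Along a subsequence $\sigma\to0$, therefore, $\Gamma_\sigma$ converges locally in $C^1$ to a map $\Gamma$ with a $C$-Lipschitz derivative. Since $\kappa$ is even,
$$\Gamma_b(\beta,0)=\int\kappa(r)\Gamma(\beta,br)\,dr=\Gamma(\beta,0)+O(b^2).$$
Let
$$H_0=-\partial_\beta\Gamma(\alpha,0)=-\lim\mathbb E\big[w(x)\{f(t)-f(t')\}\Delta\Delta^\top\kappa_\sigma'(t-t')\big].$$
This matrix is symmetric. The bound $|f(t)-f(t')|\le|t-t'|$ gives $\Gamma(\alpha,0)=0$ and $H_0\alpha=0$. The expansion in the lemma follows with $H=H_0+2\alpha\alpha^\top$.

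*Curvature.* It remains to show that $u^\top H_0u\ge c$ for unit $u\perp\alpha$. In this part, constants do not depend on $\ell_0$, and $\beta=\alpha$.

By (4), $q_1$ has bounded Fisher information, so $\|\sqrt{q_1}(\cdot+r)-\sqrt{q_1}\|_2\le C|r|$. Hence $\mathbb E|(\widehat f-f)(t-r)|\le C(\varepsilon+r^2)$. Put $f_\circ=f'*\kappa_{\ell_0}$ and $w_\circ=f_\circ*\kappa_{\ell_0}$. Moving the derivative onto the kernel yields
$$\mathbb E|w(x)-w_\circ(t)|\le C(\varepsilon/\ell_0+\ell_0)\le C\ell_0.$$
Replacing $w$ by $w_\circ(t)$ in $u^\top H_0u$ costs at most $C\,\mathbb E[|w-w_\circ|\{1+(u^\top x)^2\}]\le C\sqrt{\ell_0}$.

Let $V(t)=\operatorname{Var}(u^\top x\mid t)$ and $\Omega=q_1^2V=q_1q_{(u^\top x)^2}-q_{u^\top x}^2$. By (4), $\|\Omega'\|_1\le C$. Dominated convergence gives
$$u^\top H_0u=2\int w_\circ f'\Omega+O(\sqrt{\ell_0})=2\int f_\circ^2\Omega+O(\sqrt{\ell_0}).$$
The second equality uses $\|\kappa_{\ell_0}*(f'\Omega)-f_\circ\Omega\|_1\le\ell_0\|\Omega'\|_1$.

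By (2), $\mathbb E(u^\top S\mid t)=0$ and $\mathbb E(u^\top x\,u^\top S\mid t)=1$. Therefore $1/V\le\mathbb E\{(u^\top S)^2\mid t\}$ and $\int q_1/V\le C$. Also $\int q_1f_\circ\ge\mu-C\ell_0$ and $|f_\circ|\le1$. For a large constant $R$, Hölder's inequality gives
$$\frac\mu2\le\int_{-R}^Rq_1|f_\circ|\le\Big(\int f_\circ^2\Omega\Big)^{1/3}\Big(\int\frac{q_1}V\Big)^{1/3}(2R)^{1/3}.$$
Thus $\int f_\circ^2\Omega\ge c$. Taking $\ell_0$ small completes the proof. ∎

### I.3 The Iteration

Suppose that $\mathcal B$ contains $\alpha$ and has radius at most a small constant. Suppose also that, at each step and given the past, the term in braces in (3) has total variance at most $\sigma^2$ and mean within $C\|\beta-\alpha\|^2+e_0$ of $-H_j(\beta-\alpha)$. Here $cI\preceq H_j\preceq CI$ are fixed matrices.

Projection does not increase the distance to $\alpha$. So the root mean square errors satisfy $r_{j+1}\le(1-c)r_j+C(e_0+\sigma)$, and
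$$r_T\le C(e_0+\sigma)+N^{-2}. \tag{6}$$

If $\alpha$ is at distance at least $c$ from the boundary of $\mathcal B$, the projection moves any point $\beta'$ by at most $C\|\beta'-\alpha\|^2$. The norms of the biases then satisfy $s_{j+1}\le(1-c)s_j+Ce_0+C(r_j+e_0+\sigma)^2$. Hence
$$s_T\le C\{e_0+(e_0+\sigma)^2\}+N^{-2}. \tag{7}$$

### I.4 Proof of Proposition 1

Condition on the preliminary fits. Failure of Lemma 1 contributes negligibly, since all estimates are bounded.

For a kernel $\Phi$, write $\Phi_1=\mathbb E(\Phi\mid z)$ and $\Phi_2=\mathbb E(\Phi\mid z')$. On a batch of $n'$ records, the total variance of $U_{\mathcal D}[\Phi]$ is at most
$$C(\mathbb E\|\Phi_1\|^2+\mathbb E\|\Phi_2\|^2)/n'+C\,\mathbb E\|\Phi\|^2/n'^2. \tag{8}$$
For $\Phi=\psi_{\beta,\rho}$, the bounded density of $\beta^\top x$ and (5) make this $\lesssim d/n+d/(n^2\rho)\lesssim\rho^2$.

Apply (6) and (7) with $e_0=C\rho^2$. Each $\widehat\alpha_i$ has root mean square error $\lesssim\rho$ and bias $\lesssim\rho^2$ as an estimate of $\alpha_i$. The estimates are independent, so their average has error $\lesssim h+\rho^2+\rho/\sqrt K$. ∎

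### I.5 Proof of Proposition 2

By Markov's and Hoeffding's inequalities, the median selection gives $\|\beta_i-\alpha_i\|\lesssim\rho$ for all $i$ with probability at least $1-N^{-5}$. Condition on the fits and the $\beta_i$. The target's ball then contains $\alpha_0$ and all the $\beta_i$. Fix $\beta$ in this ball.

Bounded variation of $q_1$ implies that $\beta_i^\top x \bmod 1$ has a bounded density. Outside an event of probability $N^{-C}$, with $C$ as large as needed, two things follow:

- The number of selected records is $\lesssim\lambda(\ell+\rho)\le2m$, so the budget suffices.
- Every pair with $\Psi\ne0$ has been sent, since all $|(\beta-\beta_i)^\top\Delta|$ are at most $\Lambda\|\beta-\beta_i\|$.

The statistics have polynomially bounded fourth moments, so this event and the rounding contribute negligibly. We may thus analyze the complete U-statistic. Averaging over $o_i$ shows that $\mathbb E\widehat G_i(\beta)=\mathbb E\psi_{\beta,b}$. We bound its variance by conditioning on $o_i$ and using (8). Let $u$ be a unit vector.

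*First projection.* Fix $z$ and move $(\beta,b)$ linearly to $(\beta_i,\rho)$. Note that $\partial_b\kappa_b=-(\widetilde\kappa_b)'$, where $\widetilde\kappa(r)=r\kappa(r)$. So both derivatives along this path put one derivative on a kernel. Remove it by applying (2) in $x'$. The remaining kernel has bounded expectation in absolute value, and (5) gives
$$|u^\top\mathbb E(\psi_{\beta,b}-\psi_{\beta_i,\rho}\mid z)|\lesssim\rho\,(1+|u^\top x|)(1+|u_1^\top x|),$$
where $u_1$ is the direction of $\beta-\beta_i$. Summing squares over a basis gives $\mathbb E\|\Psi_1\|^2\lesssim d\rho^2/\ell$.

The slab has probability at most $C\ell$ for every $o_i$. The last display and (5), applied to each $u$, therefore also give $\|\mathbb E(\Psi\mid o_i)\|\lesssim\rho$.

*Second projection.* Integrating out $y$ replaces the residual in $\psi$ by
$$R=\tfrac12\{(F-\widehat F)(x)+(F-\widehat F)(x')+F(x)-F(x')\}.$$
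Let $\bar\kappa=\kappa_b(\beta^\top\Delta)+\kappa_\rho(\beta_i^\top\Delta)$. Lemma 1, the Lipschitz bound and (5) give $\mathbb E(R^2\bar\kappa)\lesssim\rho^2+n^{-2/3}$. By Cauchy–Schwarz,
$$(u^\top\Psi_2)^2\le C\ell^{-2}\,\mathbb E_x[1\{\beta_i^\top x\in\mathcal S_i\}R^2\bar\kappa]\;\mathbb E_x[(u^\top\Delta)^2\bar\kappa].$$
The last factor is $\lesssim1+(u^\top x')^2$. Averaging over $o_i$ and $x'$ gives $\mathbb E\|\Psi_2\|^2\lesssim d(\rho^2+n^{-2/3})/\ell$.

*Conclusion.* Directly, $\mathbb E\|\Psi\|^2\lesssim d/(\ell b)$. Since $\lambda\ell=m$, the total variance of $\widehat G_i(\beta)$ is
$$\lesssim\frac dn+\frac dm(\rho^2+n^{-2/3})+\frac d{m\lambda b}.$$
The restriction on $m$ gives $\rho^2+n^{-2/3}\le2(m/n+1/m)$. As $\lambda b\le m$, the middle term is absorbed by the other two. Now apply (6) with $e_0=C(h+b^2)$ and $\sigma^2\lesssim d/(Kn)+b^4$. ∎

## Supplement II. Proof of Theorem 1

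Fano's inequality in the Gaussian linear model gives the term $\sqrt{d/(Kn)}$. Put
$$b_*=\min\big[\rho,\{d/(Km\lambda)\}^{1/5}\big].$$
It remains to prove $\mathcal R(m)\gtrsim b_*^2$ when $b_*^4\ge d/(Kn)$. In that case $m\lambda b_*\le n$, and we claim that
$$mb_*^2\le1,\qquad m^2b_*^2\le\lambda\rho. \tag{9}$$
If $\lambda=n$, both follow from $mb_*\le1$. If $\lambda=m/\rho$, both follow from $mb_*^2\le\min\{m\rho^2,d/m\}\le1$.

Let $M=\lceil C_0\Lambda^A\rceil$ with $C_0$ large. Then $B\le mdM$ and $d\ge M^2$. Set
$$b=b_*/M^2,\qquad a=b/M^2,\qquad \delta=ab/M^6=b_*^2/M^{12}.$$
We show that $\mathcal R(m)\ge c\delta$.

The construction hides a shift of the parameter in the product of two nuisance perturbations, an idea taken from Robins et al. (2009). It also uses the near-orthogonality of oscillating ridge functions, as in Shamir (2018).

### II.1 The Instances

Write $x=(\zeta,\xi,\eta)$, where $\zeta\in\mathbb R$, $\xi\in\mathbb R^p$ and $p=\lfloor(d-1)/2\rfloor$. Draw $v\sim\mathcal N(0,I_p/n)$. Draw $u$ uniformly from a 1-separated set $\mathcal U$ of $e^{cd}$ unit vectors in the $\eta$-space. The common index is proportional to $\beta=(1,v,\delta u)$, and we now write $t=\beta^\top x$.

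The target has $x\sim\mathcal N(0,I)$ and $y\mid x\sim\mathcal N(t,1)$.

Each source independently draws a uniform phase $\vartheta\in[0,2\pi]$ and a frequency $\nu$, where $b\nu-1$ is the mean of $M$ independent uniform variables on $[0,1]$. Thus $1\le b\nu\le2$, the density of $\nu$ is at most $Mb$, and
$$|\mathbb Ee^{\mathrm i\nu r}|\le3^{-M}\qquad\text{for }|r|\ge6Mb. \tag{10}$$
Put $\theta=\nu t+\vartheta$.

Let $T_j$ be the Chebyshev polynomials and let $U$ be uniform on $[0,2\pi]$. Define
$$\tau(\varphi,\theta)=1+2\sum_{j=1}^M\mathbb E\{T_j(\varphi+\cos U)\}\cos j\theta.$$
Checking on the basis $T_0,\dots,T_M$ shows that, for every polynomial $P$ of degree at most $M$,
$$\mathbb E\{\tau(\varphi,U)P(\cos U)\}=\mathbb EP(\varphi+\cos U). \tag{11}$$
The coefficients of $\tau-1$ vanish at $\varphi=0$. For $|\varphi|\le M^{-2}$, their derivatives are at most $CM^2$ in modulus, by Markov's polynomial inequality.

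We take $\varphi=-(\delta/a)\operatorname{cl}(u^\top\eta)$. Here $\operatorname{cl}$ is smooth, 1-Lipschitz, bounded by $2M$, and equal to the identity on $[-M,M]$. Then $|\varphi|\le2b/M^5$, so the coefficients of $\tau-1$ have absolute sum at most $Cb/M^2$. If $\|v\|\le2$, also $\|\nabla_x\tau\|\le C/M$.

Let $I(y)=\mathbb Ee^{ay\cos U}$. Under the *reference law* $Q_v$, the response has density proportional to $e^{-y^2/2}I(y)$, and
$$x\mid y\sim\mathcal N\big(y(1,v,0),I_d\big).$$
The law of $y$ is a mixture of unit-variance Gaussians with means in $[-a,a]$. The *actual law* of a source record is proportional to $D\,dQ_v$, where
$$D=\tau(\varphi,\theta)\exp\{y(\delta u^\top\eta+a\cos\theta)\}/I(y).$$

With $\sigma^{-2}=2+\|v\|^2$, completing the square shows that under the actual law
$$y\mid x\sim\mathcal N\big(\sigma^2(t+a\cos\theta),\sigma^2\big),\qquad p_i(x)\propto\tau\exp\{-\|x\|^2/2+\sigma^2(t+a\cos\theta)^2/2\}.$$
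Suppose that $\|v\|\le2$. Since $a\nu\le2/M^2$, the link has slope between two positive absolute constants. Since $\sigma^2\|\beta\|^2\le6/7$, the design is sub-Gaussian in every direction. Its score is $x$ plus a vector of norm at most $C(1+|t|)$. So Assumption 1 holds.

### II.2 Reduction to a Second Moment

Let $e_M$ be the Taylor polynomial of the exponential of degree $M$. When $|y|\le M$ and $|u^\top\eta|\le M$, define
$$\widetilde D=\frac{\tau(\varphi,\theta)\,e_M\{ay(\cos\theta-\varphi)\}}{\mathbb E\,e_M(ay\cos U)}.$$
Otherwise put $\widetilde D=1$. By (11), the constant Fourier coefficient in $\theta$ is exactly 1. Therefore
$$\widetilde D=1+\sum_{k\ne0}c_k(y,\eta)e^{\mathrm ik\theta},\qquad\sum_{k\ne0}|c_k|\le C(b/M^2+aM)\le b. \tag{12}$$
The coefficients do not depend on $v$, $\xi$, $\nu$ or $\vartheta$.

Integrating over $\zeta$ gives $|\int\widetilde D\,dQ_v-1|\le be^{-\nu^2/2}$. The Taylor remainder and the Gaussian tails give $\int|D-\widetilde D|\,dQ_v\le Ce^{-M}$. Replacing all $N$ source laws by the positive measures $\widetilde D\,dQ_v$ thus changes any probability by at most $CNe^{-M}$.

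For one source, put
$$W=\mathbb E_{\nu,\vartheta}\prod_{j=1}^n\widetilde D(z_j).$$

**Lemma 2.** *Fix $u$. Draw $v$ from its prior and $z_1,\dots,z_n$ from $Q_v$. For any $B$-bit summary $Y$ of these records,*
$$\mathbb E\{\mathbb E(W-1\mid Y,v)\}^2\le CM^4m\lambda b^5+N^{-2}.$$
*If $m=n$, this also holds when $Y$ is the entire sample.*

We first finish the proof of the theorem. Shared randomness may be fixed, since we are bounding a Bayes risk.

Give the target the reference law obtained by setting $\delta=0$. Its likelihood ratio $V_0$ has second moment $(1-2\delta^2)^{-n_0/2}\le e^{d/M}$. For source $i$, put $V_i=\mathbb E(W\mid Y_i,v,u)$ and $\chi_i=\mathbb E\{(V_i-1)^2\mid v,u\}$.

Lemma 2 gives $\mathbb E\sum_i\chi_i\le Cd/M^6+1/N$. Hence the event
$$\mathcal G=\Big\{\|v\|\le2,\ \sum_i\chi_i\le d/M\Big\}$$
has probability at least $0.9$. Given $(v,u)$, the $V_i$ are independent under the reference laws, and $\mathbb EV_i^2\le1+\chi_i+1/N$ for $i\ge1$. On $\mathcal G$, the product $\prod_{i=0}^KV_i$ therefore has second moment at most $e^{1+2d/M}$.

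Under the reference laws, $u$ is independent of $v$, the summaries and the target data. By Cauchy–Schwarz, any guess $\widehat u$ based on these satisfies, under the actual laws,
$$\mathbb P(\widehat u=u,\ \mathcal G)\le\big(e^{1+2d/M}/|\mathcal U|\big)^{1/2}+CNe^{-M}\le0.1.$$
For fixed $\|v\|\le2$, distinct values of $u$ give unit indices at least $\delta/3$ apart. So every estimator errs by at least $\delta/6$ on an admissible instance with probability at least $0.8$. This proves Theorem 1.

### II.3 Proof of Lemma 2

We compare two samples that are conditionally independent given the summary. Their contributions can be correlated only through approximate linear relations between their records, and each new relation costs order $d$ bits. The conclusion resembles the junta theorems of communication complexity (Göös et al., 2016), although we do not use them.

Let $\Xi$ be the $n\times p$ matrix with rows $\xi_j$. Let $O=(y_j,\zeta_j,\eta_j)_{j\le n}$, $\mathbf y=(y_j)_{j\le n}$ and $r_0=\lfloor d/M\rfloor$. Note that $nb^2\le d/M^4$.

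We use the following bound of Davidson and Szarek (2001). The least singular value of a standard Gaussian $p_1\times p_2$ matrix, $p_1\ge p_2$, is below $\sqrt{p_1}-\sqrt{p_2}-r$ with probability at most $e^{-r^2/2}$.

*Step 1: expansion.* By (12), $W-1=\sum_{r\ge2}W_r$, where
$$W_r=\sum_{|J|=r}\ \sum_{\substack{k\in\mathbb Z^n:\ \operatorname{supp}k=J\\ \sum_jk_j=0}}c_k(O)\,\mathbb E_\nu\exp\Big(\mathrm i\nu\sum_jk_jt_j\Big),\qquad\sum_{\operatorname{supp}k=J}|c_k(O)|\le b^r.$$
The constraint $\sum_jk_j=0$ comes from the uniform phase, and it removes the level $r=1$.

Let $\mathcal E$ be the event, determined by the records, that the following hold:

- $\|\mathbf y\|^2\le2n$ and $\|\Xi^\top\mathbf y\|^2\le6nd$.
- $\|\Xi^\top\omega\|\ge\sqrt p\,\|\omega\|/2$ for every $2r_0$-sparse $\omega$.
- Each $\zeta_j$ has at most $6M^2n\rho$ others within distance $M^2\rho$.

Given $O$, the columns of $\Xi$ are independent $\mathcal N(0,I_n+\mathbf y\mathbf y^\top/n)$. Gaussian and binomial tail bounds, and the singular value bound with a union over at most $n^{2r_0}$ supports, give $\mathbb P(\mathcal E^c)\le e^{-cd}$.

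Conditional expectation contracts $L^2$. We may therefore discard the following three pieces, each of norm at most $N^{-3}$.

(a) *The complement of $\mathcal E$.* Since $\int\widetilde D^4dQ_v\le1+Cb^2$, we have $\|W\|_4\le e^{Cd/M^4}$. Hence $\|(W-1)1_{\mathcal E^c}\|_2\le e^{-cd}$.

(b) *The levels $r>r_0$.* Given $(v,\nu,\vartheta)$, the variables $\widetilde D(z_j)-1$ are independent and bounded by $b$, with means at most $b/n$ in modulus. Expanding the square gives
$$\mathbb EW_r^2\le b^{2r}\sum_{|J|=|J'|=r}n^{-|J\triangle J'|}\le e\binom nrb^{2r}\le e\,(e/M^3)^r.$$
The square roots are summable to a negligible amount, since $r_0\ge M$.

(c) *The pairs in $W_2$ with $|\zeta_j-\zeta_l|>M^2\rho$.* Outside an event of probability $Cne^{-cM^2}$, all $|t_j-\zeta_j|$ are at most $CM\rho$. These pairs then have $|t_j-t_l|\ge6Mb$, and (10) applies.

From now on $2\le r\le r_0$, and $W_2$ contains only the remaining pairs.

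*Step 2: two copies of the sample.* The posterior of $v$ given the records is $\mathcal N(\widehat v,\varsigma^2I)$, where
$$\varsigma^{-2}=n+\|\mathbf y\|^2,\qquad\widehat v=\varsigma^2\Xi^\top\mathbf y.$$
We may thus generate $v$ in two stages, $\bar v=\widehat v+g'$ and $v=\bar v+g$, with independent $g,g'\sim\mathcal N(0,\varsigma^2I/2)$. Put $Y^+=(O,Y,\bar v)$. Given $Y^+$, the vector $g$ is independent of $\Xi$.

Conditioning on $(Y^+,g)$ instead of $(Y,v)$ can only increase a second moment. Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $Y^+$, with corresponding event $\mathcal E'$. It suffices to bound
$$\Sigma_r:=\mathbb E\{\mathbb E(W_r1_{\mathcal E}\mid Y^+,g)\}^2=\mathbb E\{W_r(\Xi,g)\,W_r(\Xi',g)\,1_{\mathcal E\cap\mathcal E'}\}.$$

Expand both factors and integrate over $g$. Since $\varsigma^2\ge1/(3n)$ on $\mathcal E$, the term indexed by $(k,\nu,k',\nu')$ has modulus at most
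$$|c_kc_{k'}|\exp\Big\{-\frac{\|\Xi^\top\omega-\Xi'^\top\omega'\|^2}{12nb^2}\Big\},\qquad\omega=b\nu k,\quad\omega'=b\nu'k'. \tag{13}$$

*Step 3: matches.* Consider real vectors with exactly $r$ nonzero entries, each of modulus at least 1. Say that two such vectors $\omega,\omega'$ *match* if
$$\|\Xi^\top\omega-\Xi'^\top\omega'\|^2<pr/(16M).$$
Call a set $J$ *exposed* if some $\omega$ with support $J$ has a match.

Without a match, the exponential in (13) is at most $e^{-Mr}$. These terms total at most $n^{2r}e^{-Mr}$.

If $\omega'$ and $\omega''$ both match $\omega$, then $\mathcal E'$ gives $\|\omega'-\omega''\|^2<r/M$. Their supports differ in fewer than $r/M$ places. So a given $\omega$ has matches on at most $(n+1)^{r/M}\le e^r$ supports.

For fixed $k,\nu,k'$, the exponential in (13) has integral over $\nu'$ at most $C\sqrt n/\|\Xi'^\top k'\|\le C/\rho$. The density of $\nu'$ is at most $Mb$. Let $X_r$ count the exposed sets that appear in $W_r$. We obtain
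$$\Sigma_r\le CM\frac b\rho\,(eb^2)^r\,\mathbb E(X_r1_{\mathcal E})+n^{2r}e^{-Mr}. \tag{14}$$

*Step 4: few sets are exposed.* Take a longest sequence $J_1,\dots,J_q$ of exposed sets in which each has at least $r/M$ elements outside the union of its predecessors. Let $\mathcal I$ be their union. Then $|\mathcal I|\le qr$, and every exposed set has fewer than $r/M$ elements outside $\mathcal I$.

First suppose that $\Xi'$ is fixed and $\Xi$ is standard Gaussian. Fix candidate sets $J_l$ and candidate supports $J_l'$ of their matches. Project the new rows of $\Xi$ in $J_l$ orthogonally to the old rows in $J_l$ and to the rows of $\Xi'$ in $J_l'$.

Given the earlier rows, the result is a standard Gaussian matrix with at most $r$ rows in dimension at least $p-2r$. The part of $\omega$ on the new rows has squared norm at least $r/M$. So a match forces the least singular value of this matrix below $\sqrt p/4$. This has conditional probability at most $e^{-cd}$. Since $r\le d/M$, a union bound gives
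$$\mathbb P(q\ge j)\le(n^{2r}e^{-cd})^j\le e^{-cdj/2}, \tag{15}$$
uniformly in $\Xi'$.

Now return to the true joint law of $(\Xi,\Xi')$, conditional on $O$. On $\mathcal E$ we have $\|\widehat v\|^2/\varsigma^2\le6d$. The density of $\Xi$ relative to the standard Gaussian law is therefore
$$(n\varsigma^2)^{p/2}e^{\|\widehat v\|^2/(2\varsigma^2)}\le e^{3d}.$$
Also on $\mathcal E$, the conditional density of $(Y,\bar v)$ given $\Xi$ is at most
$$(\pi\varsigma^2)^{-p/2}\exp\{6d-\|\bar v\|^2/(2\varsigma^2)\}.$$
This envelope does not depend on $\Xi$ and has total mass at most $2^Be^{Cd}$. The copy $\Xi'$ is drawn from $Y^+$ alone. Hence (15) yields
$$\mathbb P(q\ge j,\ \mathcal E)\le2^Be^{Cd-cdj/2}.$$

Since $B\le mdM$, we have $q\le CMm$ on $\mathcal E$, except with probability $e^{-d}$. On that exception, use $X_r\le n^r\le e^d$. Otherwise count the elements inside and outside $\mathcal I$ separately:
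$$X_r\le(n+1)^{r/M}\sum_{j\le r}\binom{|\mathcal I|}j\le(CMm)^r.$$
For $r=2$, exposed pairs lie entirely inside $\mathcal I$. The third condition in $\mathcal E$ then gives
$$X_2\le|\mathcal I|\min\{|\mathcal I|,6M^2n\rho\}\le CM^3m\lambda\rho.$$
If $m=n$, then $q\le n$ holds trivially, and no bound on the length of $Y$ is needed.

*Step 5: summation.* Insert these counts in (14). Apart from the negligible terms $n^{2r}e^{-Mr}$,
$$\Sigma_2\le CM^4m\lambda b^5,\qquad\Sigma_r\le CM\frac b\rho(CMmb^2)^r\quad(r\ge3).$$
By (9), $CMmb^2\le1/4$, and
$$\Big(\sum_{r\ge3}\Sigma_r^{1/2}\Big)^2\le CM^4m^3b^7/\rho\le CM^4m\lambda b^5.$$
The triangle inequality in $L^2$ proves the lemma. ∎

## Supplement III. Proofs of Theorem 2 and the Corollaries

For the lower bound, Theorem 1 gives the last two terms. For the first, fix the sources and let $\alpha_0$ range over a packing of a spherical cap of radius $c\min\{h,\sqrt{d/n_0}\}$ about their common index. Fano's inequality for a Gaussian linear target gives that term.

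For the upper bound, first suppose that $h\ge\sqrt{d/n_0}$. The target runs the local step of Algorithm 1 on its own data and attains error $\lesssim\sqrt{d/n_0}$. This bound is trivial if $n_0\le d\Lambda^C$.

Now suppose that $h<\sqrt{d/n_0}$. Use Proposition 2 if its conditions hold. If one fails, then $d/n$ is $\lesssim$ the claimed rate, and Proposition 1 suffices. This proves Theorem 2.

Corollary 1 follows by taking $m=1$ and $m=n$. In the latter case the minimum can be dropped, because $\{d/(Kn^2)\}^{2/5}\le\sqrt{d/(Kn)}+n^{-2}$.

For Corollary 2, the case $K\le n/d$ follows from Corollary 1. If $K$ is a larger power of $n$, then $\mathcal R(n)$ is polynomially smaller than $d/n$. Matching it is then equivalent to
$$m\lambda\ge\min\{n(Kn/d)^{1/4},\ n^2\}.$$
Solving for $m$ gives $m^*$. ∎
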